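# The batch complexity of minimum mean-squared error estimation with bandit feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner seeks the $m$ entries of a Gaussian $K$-vector from which the whole vector can be reconstructed with the least mean-squared error (MSE). The covariance is unknown, and only $s$ entries of each sample can be read. We study how the sample complexity depends on the number $r$ of batches in which samples are requested. For fixed $s>m\ge2$ and fixed $r$, the minimax sample complexity at accuracy $\Delta$ is, up to logarithmic factors,
$$\frac{K^4}{\Delta^2}+K^2\Big(\frac{K^m}{\Delta^2}\Big)^{1/r},$$
provided that $\Delta\le\sqrt K$ or $r\le\max\{2,m-2\}$. When $\Delta$ is a small constant multiple of $K$ and $s\ge2m$, exactly $2m-3$ batches are needed to match fully adaptive sampling. For growing $m$ and $s$, the sample complexity is $\big(\binom Km/\binom sm\big)^{1/r}$ up to a polynomial in $K$. Nearly linearly many batches can therefore be necessary for polynomial sample complexity, even if 99% of each sample is read.

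## I. Introduction

An operator who can afford to run only a few sensors must decide which ones best predict the readings of the rest. The data for this decision come from trial deployments, each involving a few sensors at a time. Revising a measurement plan is slow, so the number of revisions is a cost alongside the number of measurements.

Ghosh, Prashanth, Sen and Gopalan [1] model this task by a Gaussian vector $X$ with $K$ entries, called arms. They ask for the $m$-subset $A$ that minimizes
$$\psi(A)=\sum_{j=1}^K\operatorname{Var}(X_j\mid X_A).$$
Their regression estimator needs no bound on the eigenvalues of the covariance, and one set of samples serves every subset. However, it reads all $K$ entries of each sample. Under bandit feedback, they note that sampling each subset separately costs a factor $\binom Km$, and they state a lower bound of order $K^2/\Delta$ for $m=2$.

We ask how far the factor $\binom Km$ can be reduced when only $s$ entries of each sample are read. The model has $O(K^2)$ parameters, each visible on a pair of arms, so one might expect a fixed sampling plan to remove this factor. We show that it cannot, and that $r$ batches reduce it essentially to its $r$th root.

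Our main result is a lower bound for algorithms that use $r$ batches. At accuracy proportional to $K$, it reads $K^{2+(m-2)/r}$ for $r\le m-2$. The hard instances contain arms that are almost sums of $m-1$ other arms. The identities of the summands are split into digits, and a digit is invisible until all earlier digits have been cancelled.

We also give an elimination algorithm that matches the bound up to logarithmic factors. Subsets leave its active set when their covariance has been learned, whether or not they look optimal. A variant of this algorithm, together with a second instance, locates the exact number of batches at which further adaptivity stops helping.

*Related work.* The MSE objective was introduced for $m=1$ in [2] and extended to subsets in [1], which is the closest work. Neither paper restricts the number of batches. Batched bandits are studied in [3] for regret and in [4] for instance-dependent pure exploration. For linear bandits with $N$ actions in dimension $d$, one batch of $O(d\log(N)/\epsilon^2)$ samples finds an $\epsilon$-optimal action, and [5] shows that adaptivity can gain a polynomial factor. In our problem the gain can be exponential in $K$. Work on covariance estimation and regression from a few entries per sample [6], [7] concerns additive error or predictors of bounded norm. Such guarantees do not control $\psi$ when arms are nearly dependent. Hierarchies in the number of rounds are known for property testing [8] and multi-distribution learning [9].

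Several of our tools come from elsewhere. Hiding an instance in layers that must be uncovered in order is the standard route to parallel lower bounds [10], and widely separated scales are used to hide a linear dependence in [11]. The loop of sampling, inferring and discarding follows [12], [13]. Lemma 1 is the leverage-score argument of [14], and the proof of Theorem 2 uses sample compression [15]. Combining optimal design with robust means is as in [16].

Section II sets up the model and Section III gives two estimation procedures. Sections IV and V state the upper and lower bounds. Section VI contains the proofs, and Section VII concludes.

## II. Preliminaries

Let $X\sim\mathcal N(0,\Sigma)$, let $\mathcal A$ be the family of $m$-subsets of $[K]$, where $m\ge2$, and let $A^*$ minimize $\psi$ over $\mathcal A$. An *instance* is a matrix satisfying the following condition.

**Assumption 1.** $\Sigma$ is positive definite and $\Sigma_{jj}\le1$ for all $j$.

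> **MSE estimation with batched bandit feedback**
>
> For $b=1,\dots,r$:
> 1. Using the earlier batches and internal randomness, choose a finite list of subsets of $[K]$, each of size at most $s$.
> 2. For each entry $S$ of the list, observe $X_S$ for a fresh copy of $X$. This is one *pull*.
>
> Output $\hat A\in\mathcal A$.

Batch sizes may depend on the data. For $0<\Delta\le K$ and $\delta\le1/3$, an algorithm is $(\Delta,\delta)$-PAC if, on every instance, $\psi(\hat A)<\psi(A^*)+\Delta$ with probability at least $1-\delta$. If the smallest MSE gap is at least $\Delta$, this event is $\hat A=A^*$. Let $N_r(\Delta)$ be the least $n$ such that some $(\Delta,1/3)$-PAC algorithm with $r$ batches never makes more than $n$ pulls.

When $m,s,r$ are said to be *fixed*, implied constants may depend on them, and we assume
$$K\ge40m^2,\qquad \Delta\le c_mK,\qquad c_m=1/(128m^3).$$
A tilde hides powers of $\log K$. Put $\Lambda=s\log(2K)+\log(r/\delta)$. A *cover* is a family of sets of size at most $s-1$ such that every $A\in\mathcal A$ lies in one of them.

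Vectors and matrices indexed by a subset are padded with zeros. We use the trace inner product on $K\times K$ matrices. For $B\subseteq[K]$, define the orthogonal projections
$$P_B=\Sigma^{1/2}(\Sigma_{BB})^{-1}\Sigma^{1/2},\qquad \Pi_B=P_B\otimes P_B:\ V\mapsto P_BVP_B .$$

## III. MSE estimation in batches

Call $G_B$ a *proxy* for $B$ if $\frac12\Sigma_{BB}\preceq G_B\preceq2\Sigma_{BB}$. The first procedure produces proxies for sets that need never have been pulled. It also recognizes from the data which sets it has learned.

**Proposition 1 (Certified proxies).** Let $B_1,\dots,B_n$ have size at most $s$. Using one batch of $O(ns^2\Lambda)$ pulls, one can accept some sets $B$ of size at most $s$ and compute a matrix $G_B$ for each, so that with probability at least $1-\delta/(3r)$:

(i) $G_B$ is a proxy for every accepted $B$;

(ii) every $B$ of size at most $s$ with $\Pi_B\preceq16\sum_i\Pi_{B_i}$ is accepted.

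*Proof.* See Section VI-A.

The second procedure estimates all the MSEs. The sets with proxies cost no more in total than $K^2$ sets without.

**Proposition 2 (MSE estimation from proxies).** Suppose proxies are known for all members of a cover except those in a subfamily $F$. Then one batch of $O\big(s^2\Lambda K^2(K^2+|F|)/\Delta^2\big)$ pulls gives estimates with $\max_{A\in\mathcal A}|\hat\psi(A)-\psi(A)|\le\Delta/3$, with probability at least $1-\delta/3$.

*Proof.* See Section VI-B.

## IV. Batched bandits with MSE objective: Upper bound

> **Elimination by certification**
>
> **Input:** a cover $\mathcal F$. Set $F=\mathcal F$ and $\rho=\max\{1,(|\mathcal F|/\Delta^2)^{1/r}\}$.
>
> For $b=1,\dots,r-1$, while $F$ is nonempty:
> 1. Draw $\Theta(K^2\rho\Lambda)$ members of $F$ independently and uniformly.
> 2. Apply Proposition 1 to this list, and remove the accepted sets from $F$.
> 3. If $|F|>|\mathcal F|/\rho^b$, stop with an arbitrary output.
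>
> Apply Proposition 2, and output a minimizer of $\hat\psi$.

**Theorem 1 (Sample complexity with $r$ batches).** For $m<s\le K$, this algorithm is $(\Delta,\delta)$-PAC and makes
$$O\Big(s^2\Lambda\Big[\frac{K^4}{\Delta^2}+r\Lambda K^2\rho\Big]\Big)$$
pulls. In particular, for fixed $m<s$ and $r$, the choice $\mathcal F=\mathcal A$ gives
$$N_r(\Delta)=\tilde O\Big(\frac{K^4}{\Delta^2}+K^2\Big(\frac{K^m}{\Delta^2}\Big)^{1/r}\Big).\tag{1}$$

*Proof.* See Section VI-C.

If two subsets fit in one pull, finitely many batches remove the second term at every accuracy.

**Theorem 2 (Sample complexity with $2m-3$ batches).** For fixed $m$ and $s\ge2m$, we have $N_{2m-3}(\Delta)=\tilde O(K^4/\Delta^2)$.

*Proof.* See Section VI-C.

Both algorithms enumerate subsets, and we make no claim about their running time.

## V. Batched bandits with MSE objective: Lower bound

**Theorem 3 (Lower bound).** Fix $m,s\ge2$ and $r\ge1$.

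(a) $N_r(\Delta)=\Omega(K^4/\Delta^2)$, with a constant independent of $r$.

(b) If $\Delta\le\sqrt K$ or $r\le\max\{2,m-2\}$, then $N_r(\Delta)=\Omega\big(K^2(K^m/\Delta^2)^{1/r}\big)$.

(c) If $m\ge3$, then $N_{2m-4}(\Delta)=\Omega\big(K^{2+1/(m-1)}\big)$.

*Proof.* See Section VI-E.

**Theorem 4 (Growing subset size).** Let $m<s\le K$, $m\le K-24$ and $Q=\binom Km/\binom sm$. There is a universal constant $C$ such that, for every $r$,
$$\tfrac1{20}\big(Q/K^{25}\big)^{1/r}\le N_r(1)\le K^CQ^{1/r}.$$

*Proof.* See Section VI-F.

**Remark 1 (Comparison to the upper bounds).** For $s>m$, parts (a) and (b) match (1).

- At $\Delta=1$, the complexity is $\tilde\Theta(K^4+K^{2+m/r})$ for every $r$. Thus $\lceil m/2\rceil$ batches are necessary and sufficient for the fully adaptive rate.
- At $\Delta=c_mK$, it is $\tilde\Theta(K^{2+(m-2)/r})$ for $r\le m-2$. If $s\ge2m$, Theorem 2 and part (c) show that the fully adaptive rate $\tilde\Theta(K^2)$ is first reached at exactly $2m-3$ batches. In particular, (b) fails without a restriction on $\Delta$ or $r$.
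- For $m=K/2$ and $s=0.99K$, we have $Q=e^{\Theta(K)}$. By Theorem 4, $\Theta(K/\log K)$ batches are then necessary and sufficient for polynomial sample complexity. At $s=K$, one batch suffices.

**Remark 2 (Eigenvalue assumptions).** All our instances have variances in $[1/2,1]$, but those that exploit the batch limit are nearly singular. This cannot be avoided in Theorem 4. If every $\Sigma_{AA}$ has smallest eigenvalue at least $\lambda$, then estimating $\Sigma$ entrywise solves the problem in one batch of $\mathrm{poly}(K,1/\lambda,1/\Delta)$ pulls.

Parts (b) and (c) come from one family of instances. A *schedule* consists of:

- levels $t=1,\dots,q$ with weights $w_t\in[0,1]$;
- a partition of the levels into *pools* $I_1,\dots,I_{m-1}$, each of total weight one, with $p\in I_p$ and $w_p=0$ for $p\le m-1$;
- *gates* $1=g_0\le g_1\le\dots\le g_r=q$.

Let $L=\lfloor K/(2m)\rfloor$ and $k_t=\lfloor L^{w_t}\rfloor$. A *code* is a string of digits $c\in\prod_t[k_t]$. Its label at level $t\in I_p$ is
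$$\omega_t(c)=\big(t,(c_u)_{u\in I_p,\,u\le t}\big).$$
Take independent standard normal variables $Y$, $Z_h$, $\xi_i$ and $W_\omega$, the last one for each label. For a small $\eta>0$, put
$$U_p(c)=\sum_{t\in I_p}\eta^{t-1}W_{\omega_t(c)} .$$
There are three kinds of arms.

- *Keys.* Each distinct $U_p(c)$, scaled to unit variance, is an arm. A pool has at most $L$ keys.
- *Heads.* There are $L$ heads. Head $h$ has a code $c^h$ and a noise level $\sigma_h>0$, and with $\kappa^2=3/4$,
$$X_h=\kappa\Big(\sum_{p=1}^{m-1}U_p(c^h)+\eta^q(Y+\sigma_hZ_h)\Big).\tag{2}$$
- *Targets.* The remaining $T\ge K/2$ arms are $(Y+\xi_i)/\sqrt2$.

Let $A_h$ consist of head $h$ and its $m-1$ keys. This set reveals $Y+\sigma_hZ_h$, which predicts all the targets. One head is less noisy than the others, and the learner must find it.

In any pull, the first uncancelled level of a head drowns all the later levels. To pass gate $g_b$ in batch $b$ without having passed gate $g_{b-1}$ earlier, the learner must guess all the digits from $g_{b-1}$ to $g_b$ at once. It must also do so for many heads, since it does not yet know which one matters. Each interior gate thus counts toward the cost of two batches. Splitting keys across levels lets us balance these costs at non-integer exponents.

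**Proposition 3 (Cost of a schedule).** For a schedule, let $a_b=\sum_{t=g_{b-1}}^{g_b}w_t$. If $K\ge40m^2$ and $\Delta\le K/(128m)$, then
$$N_r(\Delta)\ge c\,K\min\Big\{K^{a_1},\dots,K^{a_{r-1}},\ K^{a_r}\frac{K^2}{\Delta^2}\Big\},$$
where $c>0$ depends only on $m,s,q$.

*Proof.* See Section VI-D.

The proof uses correctness only on instances with a unique optimum and a gap of order $\Delta$. By truncation and Markov's inequality, the bound therefore also holds, up to a constant, for the expected stopping time of $r$-batch algorithms that are $\delta$-PAC in the sense of [1] with $\delta\le1/6$.

## VI. Proofs

We use three standard facts.

**(F1)** The sample covariance of $O(s+\log(1/\delta'))$ pulls of a set is a proxy for it with probability at least $1-\delta'$ [17, Theorem 6.1].

**(F2)** Given $O((1+v/\epsilon^2)\log(1/\delta'))$ i.i.d. variables of variance at most $v$, the median-of-means estimator is within $\epsilon$ of their mean with probability at least $1-\delta'$ [18].

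**(F3)** (Kiefer–Wolfowitz; see [19, Theorem 21.1].) A finite set $\Phi$ in a $d$-dimensional Euclidean space carries a distribution $\mu$ such that $H=\mathbb E_{\phi\sim\mu}[\phi\otimes\phi]$ is invertible on the span of $\Phi$, and $\langle\phi,H^{-1}\phi\rangle\le d$ for all $\phi\in\Phi$.

There are at most $(2K)^s$ sets of size at most $s$. Taking $\log(1/\delta')$ to be a large constant multiple of $\Lambda$ therefore covers every union bound over uses of (F1) and (F2) below.

### A. Proof of Proposition 1

The batch has two parts. In the first, we pull each distinct $B_i$ a total of $O(\Lambda)$ times and form its sample covariance $\hat\Sigma_i$. Condition on this part, and assume by (F1) that these matrices are proxies. The second part consists of $O(s^2\Lambda)$ *sweeps*. A sweep contains one observation $X^{(i)}$ of each $B_i$.

Let $E_B$ be the space of symmetric matrices supported on $B\times B$. On $E=\sum_iE_{B_i}$, define
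$$\|\phi\|_*^2=\min\Big\{\sum_i\operatorname{Tr}(\phi_i\hat\Sigma_i\phi_i\hat\Sigma_i):\ \phi_i\in E_{B_i},\ \sum_i\phi_i=\phi\Big\}.$$
This is a quotient of a Euclidean norm, so it is Euclidean, and the learner can compute it. Each summand is within a factor 4 of $\operatorname{Tr}(\phi_i\Sigma\phi_i\Sigma)$. For the minimizing decomposition, the statistic $\sum_iX^{(i)\top}\phi_iX^{(i)}$ of one sweep has mean $\langle\phi,\Sigma\rangle$ and variance
$$2\sum_i\operatorname{Tr}(\phi_i\Sigma\phi_i\Sigma)\le8\|\phi\|_*^2 .$$

For each $B$ of size at most $s$ with $E_B\subseteq E$, choose a $\|\cdot\|_*$-orthonormal basis of $E_B$. By (F2), we can estimate $\langle\phi,\Sigma\rangle$ to within $1/(100s)$ for all basis elements of all these sets. Let $G_B\in E_B$ be the matrix with the estimated inner products. Since $\dim E_B\le s^2$,
$$|\langle\phi,G_B-\Sigma\rangle|\le\|\phi\|_*/100\qquad\text{for all }\phi\in E_B.\tag{3}$$
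Accept $B$ if $\|uu^\top\|_*\le25\,u^\top G_Bu$ for every vector $u$ supported on $B$.

If $B$ is accepted, (3) gives $|u^\top(G_B-\Sigma)u|\le\frac14u^\top G_Bu$ for all such $u$. This proves (i).

For (ii), put $H=\sum_i\Pi_{B_i}$ and suppose $\Pi_B\preceq16H$. Given $u$ supported on $B$, let $V=\Sigma^{1/2}uu^\top\Sigma^{1/2}$. Then $\Pi_BV=V$, so $V$ lies in the range of $H$. With $H^\dagger$ the pseudoinverse, the symmetric matrices $V_i=\Pi_{B_i}H^\dagger V$ sum to $V$. Moreover,
$$\tau:=\sum_i\|V_i\|_F^2=\langle V,H^\dagger V\rangle=\langle V,\Pi_BH^\dagger V\rangle\le4\|V\|_F\sqrt\tau ,$$
so $\tau\le16(u^\top\Sigma u)^2$. Each $V_i$ equals $\Sigma^{1/2}\phi_i\Sigma^{1/2}$ for some $\phi_i\in E_{B_i}$. Hence $uu^\top\in E$ and $\|uu^\top\|_*\le8u^\top\Sigma u$. It follows that $E_B\subseteq E$, and (3) gives $u^\top G_Bu\ge0.92\,u^\top\Sigma u$. Thus $B$ is accepted. ∎

### B. Proof of Proposition 2

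*Subsets with proxies.* A proxy restricts to a proxy on each subset. For $A\in\mathcal A$ with a proxy $G_A$, let $u_1,\dots,u_m$ be the columns of $G_A^{-1/2}$. Let $\Phi$ contain the matrices $uv^\top$ with $u,v\in\{u_1,\dots,u_m,e_j\}$, over all such $A$ and all $j\in[K]$.

For $\phi=uv^\top\in\Phi$, one pull of $A\cup\{j\}$ gives $y=(u^\top X)(v^\top X)$, which has mean $\langle\phi,\Sigma\rangle$. Both factors have variance at most 2, so $\mathbb Ey^2\le12$. Draw $\phi$ from the distribution in (F3) and observe $y$. For every $\phi'\in\Phi$, the variable $\langle\phi',H^{-1}\phi\rangle y$ has mean $\langle\phi',\Sigma\rangle$ and second moment at most $12K^2$. By (F2), $O(m^2K^4\Lambda/\Delta^2)$ pulls estimate all these means to within $\epsilon=\Delta/(100mK)$.

Put $C=G_A^{-1/2}\Sigma_{AA}G_A^{-1/2}$ and $z=G_A^{-1/2}\Sigma_{Aj}$. Then
$$\operatorname{Var}(X_j\mid X_A)=\Sigma_{jj}-z^\top C^{-1}z,\qquad \tfrac12I\preceq C\preceq2I,\qquad\|z\|^2\le2 .$$
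We know $\Sigma_{jj}$ and the entries of $C$ and $z$ to within $\epsilon$. Consequently $\|\hat C^{-1}\|\le4$, $\|\hat C^{-1}-C^{-1}\|\le8m\epsilon$ and $\|\hat z-z\|\le\sqrt m\,\epsilon$. The plug-in error is at most $\epsilon+12\sqrt m\,\epsilon+16m\epsilon\le29m\epsilon$. Summing over $j$ gives an error below $\Delta/3$.

*Other subsets.* Each remaining $A$ lies in some $B\in F$. Draw $j$ uniformly from $[K]$ and make $m+1$ pulls of $B\cup\{j\}$. As in the regression estimator of [1], the residual sum of squares of $X_j$ on $X_A$ is distributed, given $j$, as $\operatorname{Var}(X_j\mid X_A)\chi_1^2$. Multiplied by $K$, it has mean $\psi(A)$ and second moment at most $3K^2$. By (F2), $O(K^2\Lambda/\Delta^2)$ repetitions for each $B\in F$ suffice for all its $m$-subsets. ∎

### C. Proofs of Theorems 1 and 2

**Lemma 1.** Let $(R_B)_{B\in F}$ be positive semidefinite operators in dimension $d$, and let $B_1,\dots,B_n$ be independent and uniform on $F$. The expected fraction of $B\in F$ with $R_B\not\preceq\sum_iR_{B_i}$ is at most $2d/(n+1)$.

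*Proof.* Draw $B_{n+1}$ as well, and let $H=\sum_{i\le n+1}R_{B_i}$. The numbers $\operatorname{Tr}(H^\dagger R_{B_i})$ sum to at most $d$, so at most $2d$ of them exceed $1/2$. For every other index, $R_{B_i}\preceq H/2$, that is, $R_{B_i}\preceq H-R_{B_i}$. The claim follows because the indices are exchangeable. ∎

*Proof of Theorem 1.* Apply Lemma 1 to the operators $\Pi_B$, with $d=K^2$. By Markov's inequality, with probability at least $1/2$ a list of $\lceil4K^2\rho\rceil$ draws satisfies $\Pi_B\preceq\sum_i\Pi_{B_i}$ for all but a $1/\rho$ fraction of $F$. Concatenating $O(\Lambda)$ such lists raises this probability to $1-\delta/(3r)$.

By Proposition 1, each of the first $r-1$ batches then shrinks $F$ by a factor $\rho$, at a cost of $O(s^2\Lambda^2K^2\rho)$ pulls. Afterwards $|F|\le|\mathcal F|\rho^{1-r}\le\rho\Delta^2$. Proposition 2 gives the cost of the last batch and an output with excess MSE at most $2\Delta/3$. The failure probabilities sum to at most $\delta$. ∎

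*Proof of Theorem 2.* Take $\delta=1/3$, $r=2m-3$ and, initially, $F=\mathcal A$. We show that two batches of $\tilde O(K^2)$ pulls shrink $F$ by a factor $K$. After $m-2$ such pairs we have $|F|\le K^2$, and Proposition 2 completes the proof. As before, the algorithm stops if $F$ fails to shrink as planned.

Let $\ell=4K\lceil1+m\log_2K\rceil$. In the first batch, draw $n=\Theta(K\ell\Lambda)$ members of $F$ independently and uniformly. Obtain a proxy $\hat\Sigma_B$ for each drawn set by (F1).

By Lemma 1 with $d=K$, every finite family of $K\times K$ positive semidefinite matrices has $4K$ members, with repetition allowed, whose sum dominates at least half of the family. Apply this repeatedly to the matrices $\hat\Sigma_B^{-1}$ that are not yet dominated. We obtain a sequence $J$ of $\ell$ drawn sets with $\hat\Sigma_B^{-1}\preceq\sum_{B'\in J}\hat\Sigma_{B'}^{-1}$ for every drawn $B$. The learner can find $J$ by search. Since these matrices are proxies, every drawn $B$ satisfies
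$$P_B\preceq4\sum_{B'\in J}P_{B'}.\tag{4}$$

Consider a fixed $J\in F^\ell$ for which (4) fails on more than a $1/K$ fraction of $F$. The probability that (4) holds for all $n$ draws is at most $e^{-n/K}$, and there are at most $K^{m\ell}$ such sequences. Thus, except with probability $\delta/(3r)$, the sequence found satisfies (4) on all but a $1/K$ fraction of $F$.

In the second batch, apply Proposition 1 to the $\ell^2$ unions $B'\cup B''$ with $B',B''\in J$. These have size at most $2m\le s$. Every $B$ satisfying (4) is accepted, because
$$\Pi_B\preceq16\sum_{B',B''\in J}P_{B'}\otimes P_{B''}\preceq16\sum_{B',B''\in J}\Pi_{B'\cup B''}.\qquad∎$$

### D. Proof of Proposition 3

We first treat a single head, in a form that also serves for Theorem 4. Suppose that all arms other than $h$ are fixed linear combinations of independent standard normal variables, among them $Y$ and the $W_\omega$. Let $Z$ be a further independent standard normal variable, and let
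$$X_h=\kappa\Big(\sum_{t=1}^q\eta^{t-1}W_{\omega_t}+\eta^q(Y+\sigma Z)\Big),\qquad 0<\eta\le1.\tag{5}$$
The labels $\omega_1,\dots,\omega_q$ are distinct and random. They are drawn once, before the interaction.

A set $S$ *meets* $\omega$ if $W_\omega$ appears in an arm of $S\setminus\{h\}$. The *depth* of $S$ is the largest $j\ge0$ such that $S$ meets $\omega_1,\dots,\omega_j$.

**Lemma 2.** Let $1=g_0\le\dots\le g_r=q$. Suppose that for each $b$ and each $S\ni h$ of size at most $s$,
$$\mathbb P\big(\operatorname{depth}(S)\ge g_b\ \big|\ \omega_t,\ t<g_{b-1}\big)\le p_b .$$
Consider an $r$-batch algorithm that includes $h$ in at most $M$ pulls. Let $\sigma_0^2,\sigma_1^2\in(0,2]$ and $D=\mathrm{KL}(\mathcal N(0,\sigma_1^2)\,\|\,\mathcal N(0,\sigma_0^2))$. The total variation distance between its transcripts under $\sigma=\sigma_0$ and $\sigma=\sigma_1$ is at most
$$2M\max_{b<r}p_b+\sqrt{Mp_rD/2}+M\eta\sqrt{q+3},$$
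where an empty maximum is zero.

*Proof.* Call a pull in batch $b$ *deep* if it contains $h$ and has depth at least $g_b$.

Define a *censored* experiment as follows. For a pull $S\ni h$ in batch $b$, let $j=\min\{\operatorname{depth}(S),g_b-1\}$ if $b<r$, and $j=\operatorname{depth}(S)$ if $b=r$. Whenever $j<q$, replace the value of $X_h$ by
$$\kappa\Big(\sum_{t\le j}\eta^{t-1}W_{\omega_t}+\eta^jN\Big),\tag{6}$$
where $N$ is a fresh standard normal variable.

In this experiment, the law of the batches before batch $b$ depends on the labels only through $(\omega_t)_{t<g_{b-1}}$. Given those labels, the list chosen for batch $b$ is therefore independent of the remaining ones. So, for either value of $\sigma$, the expected number of deep pulls is at most $M\max_{b<r}p_b$ in the first $r-1$ batches together, and at most $Mp_r$ in the last.

We next compare the real and censored experiments. Consider a pull containing $h$ that is not deep. Then $j=\operatorname{depth}(S)<q$, and $W_{\omega_{j+1}}$ appears in no other observed arm. Condition on all variables except $W_{\omega_{j+1}}$ and $N$. Both (5) and (6) are then normal with standard deviation $\kappa\eta^j$. The difference of their means has root mean square at most $\kappa\eta^{j+1}\sqrt{q+3}$. The two observations can thus be coupled to disagree with probability at most $\frac12\eta\sqrt{q+3}$.

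Pulls without $h$, and deep pulls in batch $r$, have the same law in both experiments. Coupling the two runs until they first disagree, we find that the real and censored transcripts are within total variation distance
$$M\max_{b<r}p_b+\tfrac12M\eta\sqrt{q+3}.$$

Finally, the censored experiments for $\sigma_0$ and $\sigma_1$ differ only at deep pulls in batch $r$. Conditioning on all variables other than $Z$ shows that each such pull contributes at most $D$ to the KL-divergence. The chain rule bounds the total divergence by $Mp_rD$. Pinsker's inequality and the triangle inequality finish the proof. ∎

We also need the targets' share of the MSE. Suppose that $A$ contains $a$ of the $T$ targets, and let $v(A)$ be the variance of $Y$ given the other arms of $A$. Each observed target adds one to the posterior precision of $Y$. Hence the targets contribute exactly
$$\frac{T-a}2\Big(1+\frac{v(A)}{1+a\,v(A)}\Big)\tag{7}$$
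to $\psi(A)$.

*Proof of Proposition 3.* Fix a $(\Delta,1/3)$-PAC algorithm with at most $n$ pulls. We choose $\eta$ last, and $o(1)$ refers to $\eta\to0$. Set
$$\theta=\frac{64m\Delta}K\le\frac12,\qquad\sigma_0^2=\frac1{4m},\qquad\sigma_1^2=(1-\theta)\sigma_0^2,\qquad v_i=\frac{\sigma_i^2}{1+\sigma_i^2}.$$
Then $D\le\theta^2/2$ and $v_0-v_1\ge\theta/(8m)$. Draw the codes of the heads independently and uniformly. Under $\mathbb P_0$, every head has noise level $\sigma_0$. Under $\mathbb P_h$, head $h$ has noise level $\sigma_1$ instead.

Each head and each target contains a variable that appears in no other arm. The last variable of each key appears in no other key. Hence $\Sigma\succ0$. For small $\eta$, all variances lie in $[1/2,1]$.

*Step 1: only the sets $A_h$ extract $Y$ from the heads.* Let $A\in\mathcal A$ be none of the sets $A_h$. Let $U$ be a linear combination of its keys and heads, and let $\lambda$ be the sum of the coefficients of the heads. Then $\operatorname{Cov}(U,Y)=\kappa\eta^q\lambda$. Suppose $\lambda\ne0$. There are two cases.

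- Suppose $A$ has no key from some pool, and take a level $t$ of that pool. The coefficients in $U$ of the level-$t$ variables sum to $\kappa\eta^{t-1}\lambda$, and at most $m$ of them are nonzero.
- Otherwise, $A$ has one key from each pool and exactly one head $h$. Since $A\ne A_h$, some $W_{\omega_t(c^h)}$ appears in none of its keys. The coefficient of that variable in $U$ is $\kappa\eta^{t-1}\lambda$.

In both cases $\operatorname{Var}(U)\ge\kappa^2\eta^{2q-2}\lambda^2/m$. Therefore $v(A)\ge1-m\eta^2$.

*Step 2: the gap.* For such a set $A$, equation (7) gives
$$\psi(A)\ge\frac T2\Big(1+\frac1{m+1}\Big)-m-o(1)>\frac T2(1+v_0),$$
where we used $v_0\le1/(4m)$ and $T\ge20m^2$.

By (2), $v(A_h)=\sigma_h^2/(1+\sigma_h^2)$. The first level of each pool has only one label. So as $\eta\to0$, all keys in a pool converge to the same variable, and each head converges to a multiple of the limit for pool 1. Keys and heads therefore contribute $o(1)$ to $\psi(A_h)$, and
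$$\psi(A_h)=\tfrac T2\big(1+v(A_h)\big)+o(1).$$
Under $\mathbb P_h$, it follows that $A_h$ is optimal with gap at least $T\theta/(16m)-o(1)\ge2\Delta-o(1)$. There are finitely many instances, so for small $\eta$ we have $\mathbb P_h(h\in\hat A)\ge2/3$ for every $h$.

*Step 3: a neglected head.* Let $n_h$ count the pulls containing $h$, and put $M=20sn/L$. We have $\sum_hn_h\le sn$ and $L\ge20m$. By Markov's inequality and averaging, some head $h$ satisfies
$$\mathbb P_0(n_h>M\text{ or }h\in\hat A)\le\frac1{20}+\frac mL\le\frac1{10}.$$
Turn the algorithm into a test. The test stops and accepts just before any batch that would take $n_h$ above $M$. If this never happens, it accepts exactly when $h\in\hat A$. It includes $h$ in at most $M$ pulls. It accepts with probability at most $1/10$ under $\mathbb P_0$ and at least $2/3$ under $\mathbb P_h$.

*Step 4: applying Lemma 2.* Condition on the codes of all the other heads. Given its earlier labels, the level-$t$ label of $h$ is uniform over $k_t$ values. Each arm contains at most one variable of level $t$, so a pull meets at most $s$ of these values. Since $k_t\ge L^{w_t}/2$, Lemma 2 applies with
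$$p_b=(2s)^qL^{-a_b}\ \ge\prod_{t=g_{b-1}}^{g_b}\frac s{k_t}.$$
If both $M\max_{b<r}p_b\le1/8$ and $Mp_r\theta^2\le1/8$, the two acceptance probabilities differ by at most $1/4+\sqrt{1/32}+o(1)<1/2$. This contradicts Step 3. Hence
$$n=\frac{LM}{20s}\ge\frac L{160s(2s)^q}\min\big\{L^{a_1},\dots,L^{a_{r-1}},L^{a_r}/\theta^2\big\}.$$
The claim follows from $L\ge K/(4m)$ and $a_b\le m-1$. ∎

### E. Proof of Theorem 3

*Part (a).* This part is a direct change of measure. Let $X_i=(Y+\xi_i)/\sqrt2$ for every arm, and let $\theta=6m^2\Delta/K\le1/m$. Under $\mathbb P_0$, the variables $Y,\xi_1,\dots,\xi_K$ are independent standard normals. For a pair $e=\{i,j\}$, the law $\mathbb P_e$ differs only in that $\operatorname{Cov}(\xi_i,\xi_j)=-\theta$.

Under $\mathbb P_e$, a set disjoint from $e$ has MSE $\psi_0=\frac{K-m}2(1+\frac1{m+1})$. If $A$ contains exactly one arm of $e$, only the term of the other arm changes. Its explained variance becomes
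$$\frac{m-2\theta+m\theta^2}{2(m+1)}\le\frac m{2(m+1)},$$
so $\psi(A)\ge\psi_0$. If $e\subseteq A$, the posterior precision of $Y$ is $m-1+2/(1-\theta)\ge m+1+2\theta$, and therefore
$$\psi_0-\psi(A)\ge\frac{(K-m)\theta}{(m+1)(m+2)}\ge\Delta .$$
Thus $\mathbb P_e(e\subseteq\hat A)\ge2/3$.

A pull contributes nothing to $\mathrm{KL}(\mathbb P_0\|\mathbb P_e)$ unless it contains $e$, and then it contributes at most $\theta^2/(1-\theta^2)\le2\theta^2$. Let $n_e$ count these pulls. Pinsker's inequality gives
$$2/3\le\mathbb P_0(e\subseteq\hat A)+\theta\sqrt{\mathbb E_0n_e}.$$
Averaging over $e$ yields $2/3\le m^2/K^2+\theta s\sqrt n/K$. Hence $n=\Omega\big(K^4/(s^2m^4\Delta^2)\big)$.

In the remaining parts, we list a schedule without its initial $m-1$ levels of weight zero.

*Part (b).* Define $\beta\ge0$ by $K^\beta=K^2/\Delta^2$, and let $\gamma=(m-2+\beta)/r$. We must show $N_r(\Delta)=\Omega(K^{2+\gamma})$. If $\gamma<\beta$, this follows from part (a). If $r=1$, apply Proposition 3 to $m-1$ levels of weight one.

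Now suppose $r\ge2$ and $\gamma\ge\beta$. Consider the sequence of weights
$$f_1,\ 1,\ f_2,\ 1,\ \dots,\ 1,\ f_r,$$
where
$$f_1=\gamma,\qquad f_b=\gamma-1\quad(1<b<r),\qquad f_r=\gamma-\beta .$$
These are nonnegative. Indeed, if $r\ge3$, the hypothesis gives either $\beta\ge1$ or $r\le m-2$, and each implies $\gamma\ge1$.

The $r-1$ displayed levels of weight one are the gates $g_1,\dots,g_{r-1}$, and each goes in its own pool. The $f_b$ sum to the integer $m-r$. Cut them into levels at the points where their cumulative sum is an integer, and use these levels to fill the other $m-r$ pools in order. This gives a schedule with $q\le2m+r$ and
$$a_1=\dots=a_{r-1}=1+\gamma,\qquad a_r=1+\gamma-\beta .$$
Proposition 3 yields $\Omega(K^{2+\gamma})$.

*Part (c).* Put $w=1/(m-1)$, and use the $2m-3$ alternating weights $w,1,w,\dots,1,w$. Each of the $m-2$ levels of weight one has its own pool. The $m-1$ levels of weight $w$ share the last pool. Take the $2m-5$ interior levels as $g_1,\dots,g_{r-1}$, where $r=2m-4$. Then $a_b=1+w$ for every $b$, and Proposition 3 gives $\Omega(K^{2+w})$. ∎

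### F. Proof of Theorem 4

*Upper bound.* A uniform $(s-1)$-set contains a given $m$-set with probability $\binom{s-1}m/\binom Km\ge1/(KQ)$. There are at most $2^K$ sets to cover, so a union bound shows that a cover of size $O(K^2Q)$ exists. Apply Theorem 1 with $\min\{r,K\}$ batches, noting that $Q^{1/K}\le2$.

*Lower bound.* Take $T=24$ targets, $K'=K-25$ independent standard normal keys $W_1,\dots,W_{K'}$, and one head of the form (5) with $q=m-1$. Its labels form a uniformly random sequence of distinct keys. Let $A_h$ consist of the head and these keys, and write $\psi'=\psi-(K'-m)$.

Suppose $A$ contains $a$ targets. Given $Y$, $Z$ and the $\xi_i$, it provides at most $m-a$ linear observations of the keys. So the keys contribute at least $K'-m+a$ to $\psi(A)$. If $A\ne A_h$, then $A$ misses the head or one of the head's keys, so $v(A)\ge1/(1+\eta^2)$. By (7),
$$\psi'(A)\ge12+\frac{24+a^2}{2(1+a)}-o(1).$$
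This is at least $16-o(1)$ for every $a$, and equals $24-o(1)$ for $a=0$.

For $\sigma_1^2=1/11$, we have $\psi'(A_h)\le1+12(1+\frac1{12})=14$. A correct output must then be $A_h$, which contains no target. For $\sigma_0^2=2$, we have $\psi'(A_h)\ge12(1+\frac23)=20$, while replacing the head by a target gives $\psi'=18.25+o(1)$. A correct output must then contain a target. The two transcripts must therefore be at total variation distance at least $1/3$. In particular, at least one pull is needed.

Let $\alpha_t=(s-t)/(K'+1-t)$ and
$$R=\prod_{t=1}^{m-1}\alpha_t^{-1}=\frac{\prod_{t=25}^{m+23}(K-t)}{\prod_{t=1}^{m-1}(s-t)}\ge\frac Q{K^{25}} .$$
We may assume $R>1$, in which case every $\alpha_t<1$. Given the first $t-1$ labels, a pull containing the head and those keys contains the next key with probability at most $\alpha_t$.

For $b\ge1$, let $g_b$ be the least $j$ with $\prod_{t\le j}\alpha_t\le R^{-b/r}$. Then $g_r=q$ and $\prod_{t=g_{b-1}}^{g_b}\alpha_t\le R^{-1/r}$. For an algorithm with at most $n$ pulls, Lemma 2 therefore applies with $p_b=R^{-1/r}$, $M=n$ and $D<2$. If $n\le R^{1/r}/20$, it bounds the distance by $1/10+\sqrt{1/20}+o(1)<1/3$, a contradiction. ∎

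## VII. Conclusions

Without an eigenvalue assumption, the cost of finding the MSE-optimal subset under bandit feedback is governed by the number of batches. We determined this cost up to logarithmic factors for fixed $s>m$ when $\Delta\le\sqrt K$ or $r\le\max\{2,m-2\}$, and up to a polynomial factor when $m$ and $s$ grow. For $s\ge2m$, we showed that $2m-3$ is the least number of batches that attains the fully adaptive rate at every accuracy.

Our bounds do not match in general when $\Delta>\sqrt K$ and $r>\max\{2,m-2\}$. In particular, we do not know whether $2m-3$ batches suffice when $m<s<2m$.
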